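\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\adaptt}{\ensuremath{\mathsf{AdaP\text{-}TT}}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Tb}{T^{\star}_{\mathrm{KL},\beta}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\CG}{\mathcal{C}_G}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Complexity of Private Best-Arm Identification:\\
A Short Analysis of \adaptt{}}
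\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azize, Jourdan, Al Marjani and Basu (2023) bounded from both sides the number of samples needed for Best Arm Identification (BAI) under $\epsilon$-global Differential Privacy (DP). Most of their work goes into the upper bound for the Top Two algorithm \adaptt{}. We give a short, self-contained proof of that theorem, for the same algorithm, threshold, instances and constant. First, a counting argument finds a single round in which the leader and the challenger are both well sampled. Second, one comparison of costs in that round shows that every arm is sampled linearly often. The usual preliminary stage of $\sqrt n$ exploration disappears, and so does the study of how the phases of different arms interleave. The argument is deterministic apart from one fourth-moment estimate, and it bounds the stopping time at every risk level. Finally, we include brief proofs of correctness, privacy and the lower bound, and show that the assumption of distinct means cannot be dropped.
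\end{abstract}

\section{Introduction}

We consider \textit{Best Arm Identification with Fixed Confidence} (FC-BAI). A learner draws rewards one at a time from $K\ge2$ unknown distributions, or \textit{arms}. It has to name the arm of largest mean with probability at least $1-\delta$, and to do so quickly. When rewards come from people, the learner's choices can disclose personal data.

\begin{example}[Comparing treatments]
A clinic assigns treatments in the light of earlier outcomes and later publishes the assignments. If a treatment is abandoned just after one patient receives it, a reader can guess how that patient fared.
\end{example}

\citet{azize2023} study this problem under $\epsilon$-global DP. They prove a lower bound on the expected stopping time (their Theorem~2) and design the private algorithm \adaptt{}. Their Theorem~5, which we take as the main theorem, says that on instances with distinct means \adaptt{} is $\delta$-correct and
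\begin{equation}\label{eq:main}
\limsup_{\delta\to0}\frac{\bE[\tau_\delta]}{\log(1/\delta)}\le 4\,\Tb\left(1+\sqrt{1+\frac{\Dmax^2}{2\epsilon^2}}\right).
\end{equation}
Here $\Tb$ is the Gaussian $\beta$-characteristic time and $\Dmax$ is the largest gap. The proof of \eqref{eq:main} in their Appendix~E goes through fourteen lemmas, and the proof of correctness invokes a mixture-martingale inequality. This raises a question:
\begin{center}
\textit{How much of this machinery does the theorem need?}
\end{center}

\noindent\textbf{Our contributions.}

1. \textit{A short proof of the upper bound.} We derive \eqref{eq:main} from four elementary lemmas, all proved in Appendix~\ref{app:upper}. The new step obtains linear exploration directly from one well-chosen round (Lemmas~\ref{lem:round} and~\ref{lem:linear}). The proof also gives a remainder term valid for every $\delta$ (Theorem~\ref{thm:upper}).

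2. \textit{Elementary supporting proofs.} The original stopping threshold is justified by fixed-sample tail bounds (Theorem~\ref{thm:correct}). To cover both sides of the complexity result, we also prove privacy (Theorem~\ref{thm:privacy}) and the lower bound (Theorem~\ref{thm:lower}). Those last two proofs condense known arguments, and we claim no new idea for them.

3. \textit{The role of distinct means.} If two sub-optimal arms are tied, \adaptt{} can run forever with positive probability (Proposition~\ref{prop:ties}).

\subsection{Related works}

\noindent\textbf{Analyses of Top Two algorithms.} Top Two sampling is due to \citet{russo2016}. Its standard analysis comes from \citet{qin2017}, \citet{shang2020} and \citet{jourdan2022}. It first shows, by induction over sets of under-sampled arms, that all counts exceed $\sqrt{n/K}$ after an integrable time, and then that the proportions converge. Both \citet{azize2023} and the journal version \citep{azize2026} build on this scheme. We keep three of its ideas: one random variable dominates all estimation errors, an under-sampled arm has a small cost, and an over-sampled arm is not the challenger. We remove the $\sqrt n$ stage and its induction. Index comparisons are also used in ranking and selection to show that limiting proportions are positive \citep[e.g.][]{li2022}.

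\noindent\textbf{Finite-confidence bounds.} \citet{jourdan2023} avoid the $\sqrt n$ stage for TTUCB through a pigeonhole and last-pull argument, but lose a factor $2$ at $\beta=1/2$. They also rely on a bonus that grows while an arm is idle, which the bonus of \adaptt{} does not do. \citet{bandyopadhyay2024} prove a pathwise bound of the same shape as ours for a rule with forced exploration. \citet{nguyen2026} treat Bernoulli $\beta$-EB-TCI, with a smaller remainder than ours. They obtain linear counts once the leader has stabilised, and their bounds in expectation rest on the exploration theorem of \citet{jourdan2022} or on forced exploration. We argue in the opposite order: linear counts come first, and the leader stabilises as a consequence.

\noindent\textbf{Lower bound.} Combining group privacy with a coupling goes back at least to \citet{karwa2018} and \citet{acharya2018}; see \citet[Lemma~S.8]{kim2026} for a version using Jensen's inequality. For Bernoulli BAI, \citet{jourdan2025} use couplings to prove a bound sharper than Theorem~\ref{thm:lower}, and match it within a factor $8$ by a different algorithm. The removal of the factor $6$ from the original bound is theirs. The non-private half of the bound is due to \citet{kaufmann2016} and \citet{garivier2016}.

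\section{Differential privacy and best arm identification}

\noindent\textbf{Background: BAI with fixed confidence.} Fix a class $\mathcal M$ of instances $\bnu=(\nu_a)_{a\in[K]}$, each with means $(\mu_a)$ and a unique best arm $a^\star(\bnu)$. In round $t$, a strategy either pulls an arm $a_t$ and observes a fresh reward $r_t\sim\nu_{a_t}$, or stops and recommends an arm $\hat a$. We write $\tau$ for the round in which it stops, and $N_{n,a}$ for the number of pulls of $a$ before round $n$. The strategy is \textit{$\delta$-correct} if $\bP_{\bnu}(\tau<\infty,\ \hat a=a^\star(\bnu))\ge1-\delta$ for all $\bnu\in\mathcal M$.

\noindent\textbf{FC-BAI with $\epsilon$-global DP.} The published output is $o=(a_1,\dots,a_T,\hat a)$, where $T=\tau-1$. Let $\pi(o\mid r)$ be the probability that the strategy produces $o$ when it is fed the rewards $r=(r_1,\dots,r_T)$.

\begin{definition}[$\epsilon$-global DP]\label{def:dp}
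A strategy is $\epsilon$-global DP if $\pi(o\mid r)\le e^\epsilon\pi(o\mid r')$ for every output $o$ and all reward sequences $r,r'$ that differ in one entry.
\end{definition}

\citet{azize2023} phrase this with tables of potential rewards, one row per user. The two forms agree, since the probability of $o$ involves only entry $a_t$ of row $t$.

\section{Lower bound on sample complexity}

Let $\Alt(\bnu)=\{\blam\in\mathcal M: a^\star(\blam)\ne a^\star(\bnu)\}$. We write $\KL$ for relative entropy and $\TV$ for total variation distance, and set $0\cdot\infty=0$.

\begin{lemma}[Transportation]\label{lem:transport}
Take a $\delta$-correct $\epsilon$-global DP strategy, $\bnu\in\mathcal M$ with $\bE_{\bnu}[\tau]<\infty$, and $\blam\in\Alt(\bnu)$. For both $d=\KL$ and $d=\epsilon\TV$,
\[
\sum_a\bE_{\bnu}[N_{\tau,a}]\,d(\nu_a,\lambda_a)\ge\log\frac1{3\delta}.
\]
\end{lemma}

\noindent\textit{Proof sketch.} Couple the rewards under $\bnu$ and $\blam$. The number of disagreements, multiplied by $\epsilon$, can stand in for the log-likelihood ratio. Details are in Appendix~\ref{app:lower}.

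\begin{theorem}[Sample complexity lower bound]\label{thm:lower}
Let $\delta\in(0,1)$ and $\epsilon>0$. For every $\delta$-correct $\epsilon$-global DP strategy and every $\bnu\in\mathcal M$, we have $\bE_{\bnu}[\tau]\ge T^\star(\bnu;\epsilon)\log\frac1{3\delta}$, where
\[
T^\star(\bnu;\epsilon)^{-1}=\sup_{\omega\in\Sigma_K}\ \inf_{\blam\in\Alt(\bnu)}\min\Big\{\sum_a\omega_a\KL(\nu_a,\lambda_a),\ \epsilon\sum_a\omega_a\TV(\nu_a,\lambda_a)\Big\}
\]
and $\Sigma_K$ is the probability simplex.
\end{theorem}

\noindent\textbf{Comparison with the original bound.} Theorem~2 of \citet{azize2023} has $6\epsilon$ in place of $\epsilon$, so it follows from Theorem~\ref{thm:lower}.

\section{Algorithm analysis: \adaptt{}}\label{sec:algo}

We recall the algorithm of \citet{azize2023}. Its parameters are $\beta,\delta\in(0,1)$, $\epsilon>0$ and $s>1$.

\noindent\textbf{Private estimates.} The successive rewards of each arm are cut into blocks of sizes $m_1=1$ and $m_k=2^{k-2}$ for $k\ge2$. Let $\hat\mu_{k,a}$ be the average of block $k$ of arm $a$, and put
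\[
\tilde\mu_{k,a}=\hat\mu_{k,a}+Y_{k,a},\qquad b_k=\sqrt{k/m_k}+k/(\epsilon m_k),
\]
where the $Y_{k,a}$ are independent Laplace variables of scale $1/(\epsilon m_k)$. The \textit{phase} $k=k_{n,a}$ of arm $a$ in round $n$ is the index of its last completed block. Thus $2^{k-1}\le N_{n,a}<2^k$, and
\begin{equation}\label{eq:phase}
m_k\le N_{n,a}<2^k\le4m_k .
\end{equation}
For this $k$, we write $\tilde\mu_a(n)=\tilde\mu_{k,a}$ and $b_a(n)=b_k$.

\noindent\textbf{Sampling rule.} Rounds $1,\dots,K$ pull each arm once. In round $n>K$, the \textit{leader} and the \textit{challenger} are
\[
B_n=\argmax_a\{\tilde\mu_a(n)+b_a(n)\},\qquad
C_n=\argmin_{a\ne B_n}Z_{n,a},\qquad
Z_{n,a}=\frac{\tilde\mu_{B_n}(n)-\tilde\mu_a(n)}{\sqrt{1/N_{n,B_n}+1/N_{n,a}}}.
\]
We call $Z_{n,a}$ the \textit{cost} of $a$. Ties are broken by a fixed rule, or by independent randomness on which we condition. Let $L_{n,a}$ count the rounds before $n$ with leader $a$, and let $N^a_{n,a}$ count those among them in which $a$ was pulled. The algorithm pulls $B_n$ if $N^{B_n}_{n,B_n}\le\beta(L_{n,B_n}+1)$, and $C_n$ otherwise.

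\noindent\textbf{Private stopping rule.} With $\zeta$ the Riemann zeta function, let
\[
\CG(x)=\inf_{1/2<\lambda<1}\frac{g_G(\lambda)+x}{\lambda},\qquad
g_G(\lambda)=2\lambda\big(1-\log(4\lambda)\big)+\log\zeta(2\lambda)-\tfrac12\log(1-\lambda).
\]
For phases $j$ and $k$, set $h_{j,k}=1/m_j+1/m_k$, $\ell_k=\log(2Kk^s\zeta(s)/\delta)$ and
\begin{align*}
c_{j,k}&=2\CG\Big(\tfrac12\log\frac{2(K-1)\zeta(s)^2(jk)^s}{\delta}\Big)+2\log(4+\log m_j)+2\log(4+\log m_k),\\
c^\epsilon_{j,k}&=2c_{j,k}+\frac{\ell_j^2}{\epsilon^2m_j}+\frac{\ell_k^2}{\epsilon^2m_k}.
\end{align*}
Let $\hat a_n=\argmax_a\tilde\mu_a(n)$. The algorithm stops and recommends $\hat a_n$ in the first round $n=\tau_\delta>K$ such that, for all $a\ne\hat a_n$,
\begin{equation}\label{eq:stop}
\big(\tilde\mu_{\hat a_n}(n)-\tilde\mu_a(n)\big)^2\ge2h_{j,k}\,c^\epsilon_{j,k},\qquad\text{where }(j,k)=(k_{n,\hat a_n},k_{n,a}).
\end{equation}

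\begin{remark}
The original pseudocode leaves the first-phase estimate unspecified. We add noise to it as to the others, for the sake of privacy. The original threshold has $\zeta(s)$ inside $\CG$ in the main text and $\zeta(s)^2$ in the appendix. The proofs of Theorems~\ref{thm:correct} and~\ref{thm:upper} apply to both thresholds, with or without first-phase noise.
\end{remark}

\begin{theorem}[Privacy]\label{thm:privacy}
If rewards lie in $[0,1]$, then \adaptt{} is $\epsilon$-global DP.
\end{theorem}

\noindent\textit{Proof sketch.} Once the output is fixed, each reward enters at most one noisy average. See Appendix~\ref{app:privacy}.

\begin{theorem}[Error probability]\label{thm:correct}
For $1$-sub-Gaussian arms with a unique best arm $a^\star$, and under any sampling rule, the stopping rule \eqref{eq:stop} satisfies $\bP(\tau_\delta<\infty,\ \hat a_{\tau_\delta}\ne a^\star)\le\delta$.
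\end{theorem}

\noindent\textit{Proof sketch.} Block sizes are deterministic, so a union bound over pairs of blocks is enough. See Appendix~\ref{app:correct}.

\medskip
Label the best arm $1$. Let $\Delta_a=\mu_1-\mu_a$ and $\Dmax=\max_a\Delta_a$, and define
\begin{equation}\label{eq:T}
\frac2{\Tb}=\max_{\omega\in\Sigma_K,\ \omega_1=\beta}\ \min_{a\ne1}\frac{\Delta_a^2}{1/\beta+1/\omega_a},\qquad
\rho=1+\sqrt{1+\frac{\Dmax^2}{2\epsilon^2}}.
\end{equation}

\begin{theorem}[Sample complexity upper bound]\label{thm:upper}
Let the arms be $1$-sub-Gaussian with pairwise distinct means. There are a constant $M=M(\mu,\beta,\epsilon,s)$ and an integrable random variable $W$ such that, almost surely, for all $\delta\in(0,1)$,
\[
\tau_\delta\le4\rho\,\Tb\log(1/\delta)+MW\big(1+\log^{3/4}(1/\delta)\big).
\]
Consequently, \adaptt{} is $\delta$-correct on these instances and satisfies \eqref{eq:main}.
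\end{theorem}

\noindent\textit{Proof sketch.} (1) An arm with $N$ pulls has error at most $(W/N)^{1/4}$. (2) By the tracking rule alone, some round $t\le n$ has a leader and a challenger with order $n$ pulls each. (3) That challenger has cost of order $\sqrt n$. It is the cheapest arm, while an arm with $N$ pulls costs at most about $\sqrt N$. So every arm has order $n$ pulls. (4) From then on the best arm leads and no arm gets far above its optimal share, which determines all the proportions. The factor $4$ is the one in \eqref{eq:phase}. The full proof is in Appendix~\ref{app:upper}.

\noindent\textbf{Comparison to the original proof.} Lemmas~\ref{lem:round} and~\ref{lem:linear} replace the five lemmas on sufficient exploration and the lemma on convergence of the leader, and they give linear counts in place of $\sqrt n$. We test the stopping rule at an arbitrary round through \eqref{eq:phase}, so the order in which arms change phase never matters. Lambert-function inversions, exponential moments of random phase indices and the inequality of \citet{kaufmann2021} are not used.

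\noindent\textbf{On distinct means.} \citet{azize2023} suggest that a more careful proof could relax this hypothesis. For the algorithm above, it cannot simply be removed.

\begin{proposition}[Tied arms]\label{prop:ties}
On three arms with constant rewards $(1,0,0)$, \adaptt{} satisfies $\inf_{\delta\in(0,1)}\bP(\tau_\delta=\infty)>0$.
\end{proposition}

The proof is in Appendix~\ref{app:ties}. The result is in line with the poor behaviour of $\beta$-EB-TC on tied arms in the experiments of \citet{jourdan2022}.

\section{Conclusion and future works}

The sample complexity bound of \adaptt{} follows from one moment estimate, one count of rounds and two uses of the fact that the challenger minimises the cost. We did not optimise the exponent $3/4$ or the constant $M$, which blows up when two means approach each other. It would be useful to carry the single-round argument over to the privacy-aware costs of \citet{azize2026} and \citet{jourdan2025}. Lemma~\ref{lem:round} is a natural starting point, since it does not depend on how the two candidates are chosen.

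\appendix

\section{Outline}

\begin{itemize}
\item Appendix~\ref{app:lower} proves the lower bound (Lemma~\ref{lem:transport} and Theorem~\ref{thm:lower}).
\item Appendix~\ref{app:privacy} proves privacy (Theorem~\ref{thm:privacy}).
\item Appendix~\ref{app:correct} bounds the error probability (Theorem~\ref{thm:correct}).
\item Appendix~\ref{app:upper} proves the main theorem (Theorem~\ref{thm:upper}) and Proposition~\ref{prop:ties}.
\end{itemize}
In the last two appendices, the reward sequence of each arm and all the noises are drawn in advance. Hence $\hat\mu_{k,a}$ is an average of $m_k$ independent rewards, whether or not the algorithm reaches block $k$.

\section{Lower bound: Proofs of Lemma~\ref{lem:transport} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
\textbf{Step 1: Change of measure.} For each choice of $d$, we construct a sum $S=\sum_{t<\tau}\xi_t$ such that every set $F$ of outputs satisfies
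\begin{equation}\label{eq:com}
\bP_{\blam}(F)\ge\bE_{\bnu}[e^{-S}\mathbf 1_F].
\end{equation}
There are countably many outputs, so it is enough to treat $F=\{o\}$.

For $d=\epsilon\TV$, let $\gamma_a$ be a coupling of $\nu_a$ and $\lambda_a$ whose coordinates differ with probability $\TV(\nu_a,\lambda_a)$. In round $t$, draw $(r_t,r'_t)\sim\gamma_{a_t}$, show only $r_t$ to the strategy, and put $\xi_t=\epsilon\mathbf 1\{r_t\ne r'_t\}$. Applying Definition~\ref{def:dp} once per disagreement gives
\[
\bP_{\blam}(o)=\int\pi(o\mid r')\prod_{t\le T}d\gamma_{a_t}(r_t,r'_t)\ge\int e^{-S}\pi(o\mid r)\prod_{t\le T}d\gamma_{a_t}(r_t,r'_t)=\bE_{\bnu}[e^{-S}\mathbf 1_{\{o\}}].
\]
For $d=\KL$, we may assume that $\KL(\nu_a,\lambda_a)<\infty$ for each arm pulled with positive probability under $\bnu$. Put $\xi_t=\log\frac{d\nu_{a_t}}{d\lambda_{a_t}}(r_t)$. Then \eqref{eq:com} holds because $\lambda_a\ge(d\nu_a/d\lambda_a)^{-1}\nu_a$ as measures.

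\textbf{Step 2: Taking expectations.} The arm $a_t$ is chosen before the $t$-th draw. By Wald's identity, $S$ is integrable and $\bE_{\bnu}[S]=\sum_a\bE_{\bnu}[N_{\tau,a}]\,d(\nu_a,\lambda_a)$. Jensen's inequality, conditionally on $F$, turns \eqref{eq:com} into
\[
\bE_{\bnu}[S\mathbf 1_F]\ge\bP_{\bnu}(F)\log\frac{\bP_{\bnu}(F)}{\bP_{\blam}(F)}.
\]
Add this inequality for $F=\{\hat a=a^\star(\bnu)\}$ and for its complement. Since $p=\bP_{\bnu}(F)\ge1-\delta$ and $\bP_{\blam}(F)\le\delta$,
\[
\bE_{\bnu}[S]\ge p\log\frac p\delta+(1-p)\log(1-p)\ge(1-\delta)\log\frac1\delta-\log2\ge\log\frac1{3\delta}.
\]
The last step uses $\delta\log(1/\delta)\le1/e<\log(3/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\delta<1/3$ and $\bE_{\bnu}[\tau]<\infty$. Choose $\omega\in\Sigma_K$ with $\bE_{\bnu}[N_{\tau,a}]=\omega_a\bE_{\bnu}[\tau-1]$ for all $a$. In Lemma~\ref{lem:transport}, take the minimum over the two choices of $d$, and then the infimum over $\blam$.
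\end{proof}

\section{Privacy analysis: Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

Fix an output $o$. Its action sequence determines which rounds make up each completed block. Let $V(r)$ be the vector of noisy averages of these blocks when the rewards are $r$. Every decision of \adaptt{} is a function of the earlier actions and of the noisy averages of completed blocks. By induction on the rounds, it outputs $o$ exactly when $V(r)$ lies in a set that depends on $o$ but not on $r$. Changing one reward shifts at most one coordinate of $V(r)$, by at most $1/m_k$ if its block has size $m_k$. That coordinate carries independent Laplace noise of scale $1/(\epsilon m_k)$, so the density of $V(r)$ changes by a factor of at most $e^\epsilon$. \qed

\section{Private stopping rule: Proof of Theorem~\ref{thm:correct}}\label{app:correct}

\textbf{Step 1: Size of $\CG$.} For $x\ge0$,
\begin{equation}\label{eq:CG}
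x\le\CG(x)\le x+O(\log(x+4)).
\end{equation}
Indeed, on $(1/2,1)$ the three terms of $g_G$ are monotone, and are at least $2-2\log4>-0.78$, $\log\zeta(2)>0.49$ and $\frac12\log2>0.34$ respectively. So $g_G>0$, which gives the lower bound. For the upper bound, take $\lambda=1-1/(x+4)$.

\textbf{Step 2: A good event.} For $a\ne1$, the difference $\hat\mu_{j,a}-\hat\mu_{k,1}$ has negative mean and is sub-Gaussian with variance proxy $h_{j,k}$. By the Chernoff bound and \eqref{eq:CG},
\[
\bP\Big(\hat\mu_{j,a}-\hat\mu_{k,1}\ge\sqrt{2h_{j,k}c_{j,k}}\Big)\le e^{-c_{j,k}}\le\frac{\delta}{2(K-1)}\,(4+\log m_j)^{-2}(4+\log m_k)^{-2}.
\]
Comparison with an integral gives $\sum_k(4+\log m_k)^{-2}\le\frac18+\frac1{4\log2}<1$. Hence these probabilities sum to at most $\delta/2$ over $(a,j,k)$. The probabilities $\bP(|Y_{k,a}|>\ell_k/(\epsilon m_k))\le e^{-\ell_k}$ also sum to at most $\delta/2$ over $(a,k)$.

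\textbf{Step 3: No error on the good event.} Outside all these events, for every $a\ne1$ and all $j,k$,
\[
\tilde\mu_{j,a}-\tilde\mu_{k,1}<\sqrt{2h_{j,k}c_{j,k}}+\frac{\ell_j}{\epsilon m_j}+\frac{\ell_k}{\epsilon m_k}
\le\sqrt{h_{j,k}+\frac1{m_j}+\frac1{m_k}}\ \sqrt{c^\epsilon_{j,k}}=\sqrt{2h_{j,k}c^\epsilon_{j,k}},
\]
by the Cauchy--Schwarz inequality. If $\hat a_n=a$, the left side is nonnegative at the current phases, so the test \eqref{eq:stop} against arm $1$ fails. \qed

\section{Analysis of \adaptt{}: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The sampling rule does not involve $\delta$, so we let it run forever. Constants hidden in $O(\cdot)$ depend only on $(\mu,\beta,\epsilon,s)$. They never depend on the round, on $\delta$ or on the sample path.

\subsection{Technical result}

\textbf{Lemma~\ref{lem:W} is the only probabilistic step in bounding $\tau_\delta$.}

\begin{lemma}\label{lem:W}
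There is an integrable random variable $W\ge1$ such that, for all $n>K$ and all $a$,
\[
|\tilde\mu_a(n)-\mu_a|+b_a(n)\le(W/N_{n,a})^{1/4}.
\]
\end{lemma}

\begin{proof}
Take $W=1+\sum_a\sum_{k\ge1}2^k\big(|\tilde\mu_{k,a}-\mu_a|+b_k\big)^4$. The inequality holds because $N_{n,a}<2^{k_{n,a}}$. We have
\[
\bE(\hat\mu_{k,a}-\mu_a)^4\le16/m_k^2,\qquad \bE Y_{k,a}^4\le24/(\epsilon m_k)^4,\qquad b_k^4=O(k^4/m_k^2).
\]
So the term of index $k$ has expectation $O(k^42^{-k})$, which is summable.
\end{proof}

From now on, we fix a sample path with $W<\infty$.

\subsection{Linear exploration}

\textbf{Lemma~\ref{lem:round} finds one round in which both candidates are well sampled.}

\begin{lemma}\label{lem:round}
For all $t>K$ and all $a$,
\begin{equation}\label{eq:track}
0\le N^a_{t,a}-\beta L_{t,a}\le1.
\end{equation}
Moreover, if $q=\beta(1-\beta)n/(4K)\ge1$, then some round $t\in(K,n]$ has $N_{t,B_t}\ge q$ and $N_{t,C_t}\ge q$.
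\end{lemma}

\begin{proof}
The difference in \eqref{eq:track} starts at $0$ and moves only when $a$ leads. It then gains $1-\beta$ if it is at most $\beta$, and loses $\beta$ otherwise. So it stays in $[0,1]$.

By \eqref{eq:track}, the number of rounds in $(K,n]$ that pull the challenger is at least
\[
(1-\beta)(n-K)-K>4Kq/\beta-2K\ge2Kq/\beta .
\]
At most $Kq$ of them pull an arm whose count is below $q$. If $B_t=a$ and $N_{t,a}<q$, then \eqref{eq:track} and the initial pull of $a$ give $\beta(L_{t,a}+1)\le N^a_{t,a}+1\le N_{t,a}<q$. So at most $Kq/\beta$ rounds have a leader whose count is below $q$. Since $Kq+Kq/\beta\le2Kq/\beta$, some round that pulls the challenger is of neither kind.
\end{proof}

\textbf{Lemma~\ref{lem:linear} shows that every arm is well sampled in that round.} Put
\[
g=\min_{a\ne b}|\mu_a-\mu_b|,\qquad
\kappa=\frac{\beta(1-\beta)g^2}{32K(\Dmax+2)^2},\qquad
n_0=\frac{1+(4/g)^4}{\kappa}\,W.
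\]

\begin{lemma}\label{lem:linear}
For every $n\ge n_0$, we have $\min_aN_{n,a}\ge\kappa n$. Moreover, $B_n=\hat a_n=1$, and $\tilde\mu_1(n)-\tilde\mu_a(n)\ge g/2$ for all $a\ne1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:W}, the error plus the bonus of an arm with at least $\kappa n$ pulls is at most $g/4$. Two such arms are therefore ranked in the same order by their means, by their estimates and by their estimates plus bonuses. Their estimates also differ by at least $g/2$. So only the first claim needs proof.

We have $q\ge\kappa n>W\ge1$. Let $t$ be the round given by Lemma~\ref{lem:round}. The previous paragraph applies to $B_t$ and $C_t$, whence
\[
Z_{t,C_t}\ge\frac g2\sqrt{\frac q2}=(\Dmax+2)\sqrt{\kappa n}.
\]
Suppose that $N_{t,a}<\kappa n$ for some $a$. Then $N_{t,a}<N_{t,B_t}$, so $a\ne B_t$, and both $a$ and $B_t$ have error at most $(W/N_{t,a})^{1/4}$. Therefore
\[
Z_{t,a}\le\Big(\Dmax+2(W/N_{t,a})^{1/4}\Big)\sqrt{N_{t,a}}=\Dmax\sqrt{N_{t,a}}+2(WN_{t,a})^{1/4}<(\Dmax+2)\sqrt{\kappa n}.
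\]
This contradicts the choice of $C_t$. Hence $N_{n,a}\ge N_{t,a}\ge\kappa n$ for all $a$.
\end{proof}

\subsection{Convergence towards the $\beta$-optimal allocation}

As $x$ increases from $2/(\beta\min_{a\ne1}\Delta_a^2)$ to $\infty$, the sum $\sum_{a\ne1}(x\Delta_a^2/2-1/\beta)^{-1}$ decreases continuously from $\infty$ to $0$. Choose $x$ so that it equals $1-\beta$, call its terms $w_a$, and set $w_1=\beta$. At $\omega=w$, all the ratios in \eqref{eq:T} equal $2/x$. Every feasible $\omega$ has $\omega_a\le w_a$ for some $a\ne1$, so $w$ is a maximiser. This gives the familiar balance equations
\begin{equation}\label{eq:balance}
1/\beta+1/w_a=\Tb\,\Delta_a^2/2\qquad(a\ne1).
\end{equation}

For $n\ge n_0$, let $\theta_n=(W/n)^{1/4}\le1$. Note that $n\theta_n$ increases with $n$, that $1\le W\le n\theta_n$, and hence that $n_0=O(n\theta_n)$. Lemmas~\ref{lem:W} and~\ref{lem:linear} give
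\begin{equation}\label{eq:gap}
\big(\tilde\mu_1(n)-\tilde\mu_a(n)\big)^{-2}=\Delta_a^{-2}+O(\theta_n)\qquad(a\ne1).
\end{equation}

\textbf{Lemma~\ref{lem:alloc} is the usual overshoot argument, shortened by having all proportions at least $\kappa$.}

\begin{lemma}\label{lem:alloc}
For all $n\ge n_0$ and all $a$, we have $N_{n,a}/n=w_a+O(\theta_n)$.
\end{lemma}

\begin{proof}
Arm $1$ leads in every round from $n_0$ on. So \eqref{eq:track} gives $N_{n,1}=\beta n+O(n_0)$, which is the claim for $a=1$.

Fix $t\ge n_0$ and put $p_a=N_{t,a}/t\in[\kappa,1]$. By the case $a=1$, \eqref{eq:gap} and \eqref{eq:balance},
\[
\frac t{Z_{t,a}^2}=\frac{1/\beta+1/p_a}{\Delta_a^2}+O(\theta_t)=\frac{\Tb}2+\frac{w_a-p_a}{\Delta_a^2w_ap_a}+O(\theta_t)\qquad(a\ne1).
\]
The denominators $\Delta_a^2w_ap_a$ lie between two positive constants. Since $\sum_{a\ne1}(w_a-p_a)=O(\theta_t)$, the displayed quantity is at least $\Tb/2-O(\theta_t)$ for some $a\ne1$. The costs are positive, so $C_t$ maximises this quantity. It follows that $p_{C_t}\le w_{C_t}+O(\theta_t)$.

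Now fix $a\ne1$. If $a$ is not pulled in $[n_0,n)$, then $N_{n,a}\le n_0$. Otherwise, let $t$ be its last pull in that interval. Then $C_t=a$, so $N_{n,a}=N_{t,a}+1\le w_at+O(t\theta_t)$. In both cases $N_{n,a}-w_an\le O(n\theta_n)$. The $K$ differences $N_{n,a}-w_an$ sum to $-1$, so each of them is also at least $-O(n\theta_n)$.
\end{proof}

\subsection{Expected sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\Lambda=\log(1/\delta)$ and $A=4\rho\Tb$. Let $n\ge\max\{n_0,A\Lambda\}$, so that $\hat a_n=1$. Fix $a\ne1$, let $j,k$ be the phases of arms $1,a$ in round $n$, and put $h=h_{j,k}$.

\textbf{Step 1: The two sides of the test.} We have $j,k,m_j,m_k\le n$ and $\Lambda=O(n)$. By \eqref{eq:CG}, the numbers $c_{j,k}$, $\ell_j$ and $\ell_k$ are all at most $\ell=\Lambda+M_1\log n$, for some constant $M_1$. Thus $c^\epsilon_{j,k}\le2\ell+h\ell^2/\epsilon^2$. By \eqref{eq:phase}, Lemmas~\ref{lem:linear} and~\ref{lem:alloc}, and \eqref{eq:balance},
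\[
h\le\frac4{N_{n,1}}+\frac4{N_{n,a}}=\frac{2\Tb\Delta_a^2}{n}\big(1+O(\theta_n)\big).
\]
Set $y=A\ell/n$. Together with \eqref{eq:gap}, these bounds give, for some constant $M_2\ge0$,
\[
\frac{2h\,c^\epsilon_{j,k}}{(\tilde\mu_1(n)-\tilde\mu_a(n))^2}\le(1+M_2\theta_n)\Big(\frac2\rho\,y+\frac{\Dmax^2}{2\epsilon^2\rho^2}\,y^2\Big).
\]
By the definition of $\rho$, the coefficients of $y$ and $y^2$ sum to $1$. So the last bracket is at most $y$ when $y\le1$. Consequently, \eqref{eq:stop} holds for all $a\ne1$ as soon as $(1+M_2\theta_n)y\le1$.

\textbf{Step 2: Solving for $n$.} If $n<\tau_\delta$, Step~1 forces $A\ell>n/(1+M_2\theta_n)\ge n-M_2n\theta_n$. Hence
\[
n\le A\Lambda+O(W^{1/4}n^{3/4}).
\]
In particular, either $n\le2A\Lambda$ or $n=O(W)$. Substituting this on the right gives
\[
n\le A\Lambda+O(W^{1/4}\Lambda^{3/4}+W).
\]
The same bound is trivial for $n<\max\{n_0,A\Lambda\}$, so it holds for every $n<\tau_\delta$. As $W\ge1$, this proves the stated bound on $\tau_\delta$.

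Taking expectations gives \eqref{eq:main}. Since $\tau_\delta<\infty$ almost surely, Theorem~\ref{thm:correct} gives $\delta$-correctness.
\end{proof}

\subsection{Limitation: Proof of Proposition~\ref{prop:ties}}\label{app:ties}

Consider the event that $\tilde\mu_{1,1}<-3-b_1$ and that $|Y_{k,a}|\le2^{-k/2}$ for all $k\ge1$ and $a\in\{2,3\}$. It does not depend on $\delta$. It has positive probability, because the noises are independent and $\sum_k\exp(-\epsilon m_k2^{-k/2})<\infty$. On this event, $|\tilde\mu_a(n)|\le N_{n,a}^{-1/2}\le1$ for $a\in\{2,3\}$ and all $n>K$. Hence
\begin{equation}\label{eq:tie}
\big(\tilde\mu_2(n)-\tilde\mu_3(n)\big)^2\le2\,(1/N_{n,2}+1/N_{n,3}).
\end{equation}
While arm $1$ has a single pull, its estimate plus bonus is below $-3$, so it is not the leader. Its cost exceeds $2/\sqrt2=\sqrt2$, whereas the other non-leader has cost at most $\sqrt2$ by \eqref{eq:tie}. So arm $1$ is never pulled again, and $\hat a_n\in\{2,3\}$ for all $n>K$. At the current phases $j,k$ of arms $2$ and $3$, \eqref{eq:phase} bounds the right side of \eqref{eq:tie} by $2h_{j,k}$. Since $c^\epsilon_{j,k}>1$, the test \eqref{eq:stop} between these two arms always fails. \qed

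\end{document}
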